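# Exact Soliton Networks Are Universal for Focusing Schrödinger and Pure-State Maxwell–Bloch Dynamics on Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that satisfy a differential equation by construction usually rely on linear superposition. We show that exactness and universality can also be combined for integrable *nonlinear* equations of optics. The model is the classical multisoliton formula: one layer of plane-wave neurons with tied weights, followed by one positive definite linear solve. We prove that every smooth solution on a convex spacetime domain is a limit of such networks, with all derivatives, on compact subsets. The solution may be large and need not extend beyond its domain. This holds for the focusing scalar and vector nonlinear Schrödinger (NLS) equations in one space dimension, their hierarchies, and the pure-state Maxwell–Bloch system with finitely many spectral lines. For polynomial dispersion of degree $p$ and $s\ge 6p$ bounded spatial derivatives, width $W$ gives uniform error $O(W^{-s/p})$ on compact subsets. In the same setting, $m$ random noisy observations give squared error $O((\log m/m)^{2s/(2s+p)})$. For NLS, both rates are optimal up to logarithms.

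## 1 Introduction

DeGenaro et al. [1] reconstruct electromagnetic fields from sparse data with *FLASH-MAX*, a shallow network in which every neuron solves Maxwell's equations. They prove that it approximates global solutions on bounded sets. They also propose a general design principle: put the governing equations in the model class instead of the loss.

Their construction adds solutions together, as do the Gaussian processes of [2]. This is no longer possible once light interacts nonlinearly with a medium. We ask whether the principle survives: *can an explicit family of exact solutions of a nonlinear wave equation approximate all of its local solutions, and at what cost?*

For integrable equations, multisolitons are the natural candidates. Their expressive power is not evident. Globally they are exceptional, since they carry no radiation. A solution known only on a bounded domain has no scattering data on the line, and it is driven by unknown waves entering through the boundary. In particular, matching it at one time does not control it at later times.

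We prove that multisolitons are nevertheless universal for the systems of Section 2. These include the standard envelope models of Maxwell's equations in Kerr media and in resonant media with atoms in pure states. Our contributions are:

- A universality theorem for smooth local solutions of any size on convex domains (Theorem 1). It is a nonlinear counterpart of Malgrange's approximation theorem.
- The interior rate $W^{-s/p}$ for polynomial dispersion of degree $p$ and $s\ge6p$, with a lower bound for NLS that matches up to logarithms (Theorem 2).
- A guarantee, under the same assumptions, for reconstruction from noisy point data with zero PDE residual. For NLS it is minimax optimal up to one logarithm (Theorem 3).

## 2 Method

Consider first the linear equation $i\partial_tu+\partial_x^2u=0$. The neuron $h=we^{-i(zx+z't)}$ solves it when the weights are tied by $z'=z^2$. For $u\in\mathbb C^n$, the nonlinear equation

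$$i\partial_tu+\partial_x^2u+2|u|^2u=0 \tag{NLS}$$

describes one ($n=1$) or two ($n=2$) polarizations in a Kerr medium. The neuron $h$ does not solve it. If $\operatorname{Im}z>0$, however, the normalized neuron $2\operatorname{Im}z\cdot h/(1+|h|^2)$ does. We extend this observation in two ways.

1. With $W$ neurons, the normalization becomes the inverse of a $W\times W$ matrix.
2. The relation $z'=z^2$ becomes any real rational dispersion relation with real poles.

Let $\boldsymbol x=(x_1,\dots,x_d)$ with $x_1=x$. Let $\varphi_1(\lambda)=\lambda$, and let $\varphi_2,\dots,\varphi_d$ be real rational functions. Assume that the set $\mathcal P$ of all poles of the $\varphi_j$ lies in $\mathbb R\cup\{\infty\}$, and let $p$ be the largest pole order. Put $\theta(\boldsymbol x,\lambda)=\sum_jx_j\varphi_j(\lambda)$.

A **soliton network** of width $W$ has distinct frequencies $z_1,\dots,z_W$ in the upper half-plane and weights $w_k\in\mathbb C^n$. Its output is

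$$u(\boldsymbol x)=\sum_{j,k=1}^Wh_j\,(\Gamma^{-1})_{jk},\qquad h_k=w_ke^{-i\theta(\boldsymbol x,z_k)},\qquad \Gamma_{jk}=\frac{i\,(1+h_j^*h_k)}{z_k-\bar z_j}. \tag{SOL}$$

This is the multisoliton formula of [4, 5]. The matrix $\Gamma$ is positive definite, so $u$ is smooth on $\mathbb R^d$.

We now describe the equations that it solves. Write matrices in blocks relative to $\mathbb C\oplus\mathbb C^n$. Let $e$ be the first basis vector, and set

$$P=ee^*,\qquad Q=\begin{pmatrix}0&-u^*\\u&0\end{pmatrix}.$$

At $a\in\mathcal P$, use the coordinate $\mu=\lambda$ if $a=\infty$ and $\mu=1/(\lambda-a)$ otherwise. Consider formal series $\Pi^a=\sum_{k\ge0}\Pi^a_k(\boldsymbol x)\mu^{-k}$ with smooth Hermitian coefficients, such that $(\Pi^a)^2=\Pi^a$, $\operatorname{rank}\Pi_0^a=1$ and $\Pi_0^\infty=P$.

Let $U_j$ be the rational function of $\lambda$, with poles in $\mathcal P$, for which $U_j-i\varphi_j\Pi^a$ is $O(1)$ at each finite $a$ and $O(1/\lambda)$ at $a=\infty$. A **smooth solution** is such a family with

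$$\partial_j\Pi^a=[U_j,\Pi^a]\qquad\text{for all }j\text{ and }a. \tag{LAX}$$

Its **fields** are the finitely many partial-fraction coefficients of the $U_j$. They include $u$, through $U_1=i\lambda P+Q$. This standard formulation contains the following systems (Appendix A).

1. For $\theta=\lambda x+\lambda^2t$, it is (NLS).
2. For polynomial $\varphi_j$, it is any finite set of flows of the NLS hierarchy. For example, $\theta=\lambda x+\lambda^3t$ and $n=1$ give $u_t+u_{xxx}+6|u|^2u_x=0$.
3. For $\theta=\lambda x+t\sum_a\alpha_a/(\lambda-a)$ with real $\alpha_a\neq0$, it is the Maxwell–Bloch system [6]
$$\partial_tu=-\sum_a\alpha_a(\rho_a)_{21},\qquad \partial_x\rho_a=[iaP+Q,\rho_a]. \tag{MB}$$
Here $x$ is retarded time and $t$ is distance. The state $\rho_a$ of the atoms with detuning $a$ is a rank-one orthogonal projection.

Every network solves (LAX) exactly, with explicit fields (Lemma 6). Our main result is that these solutions approximate all others.

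**Theorem 1 (Universal approximation by soliton networks).** *Let $\theta$ be as above, let $\Omega\subset\mathbb R^d$ be open and convex, and consider a smooth solution of (LAX) on $\Omega$. For every compact $K\subset\Omega$, every $\ell\ge0$ and every $\varepsilon>0$, there is a network (SOL) whose fields are within $\varepsilon$ of the given fields in $C^\ell(K)$. In particular, this holds for every smooth solution $u$ of (NLS) on $\Omega$, and for every smooth pure-state solution $(u,\rho_a)$ of (MB) on $\Omega$.*

The proof is in Appendix B. It replaces the missing scattering data by a matrix that intertwines the solution with the vacuum and is almost holomorphic near $\mathcal P$. A small correction makes this matrix holomorphic, and a rational approximation of one column determines the network. The comparison takes place on the whole spacetime domain at once, so it needs no initial or boundary value theory.

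## 3 Related Work

**Exact and residual-based learning.** The exact models [1, 2] treat linear equations with constant coefficients. Physics-informed networks [3] apply to nonlinear equations but satisfy them only approximately. Error bounds for such networks on generalized KdV equations are given in [7].

**Runge-type theorems.** Malgrange [8] proved that exponential-polynomial solutions of a linear constant-coefficient equation are dense among its solutions on convex sets. Runge theorems for the linear Schrödinger equation appear in [9, 10]. Nonlinear Runge theorems are known for elliptic problems, such as instantons [11] and pseudo-holomorphic maps [12]. Theorem 1 concerns evolution equations, whose solutions need not be analytic.

**Limits of solitons.** Closures of soliton families have been studied extensively for KdV [13, 14]. Rational points are dense in the Segal–Wilson Grassmannian [15], whose solutions are meromorphic. For focusing NLS, multisolitons have been used to approximate thermodynamic limits of finite-gap solutions [16], breathers [17], and special semiclassical Cauchy data [18]. These works treat global solutions or data with prescribed spectral structure. We know of no earlier density theorem for arbitrary local spacetime solutions, and of no earlier optimal rate in the number of solitons.

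**Techniques.** Appendix A adapts classical material on dressing [4, 19] and formal projections [20]. Eigenfunctions normalized at the corners of a rectangle are used by Fokas and Its [21]. Spectral data on a large circle are used by Bilman and Miller [22]. We also use the $\bar\partial$ method [23, 24], almost analytic cutoffs [25], and lower bounds by sign counting [26, 27]. The new ingredients are Proposition 8, the comparison in Appendix B, and the cancellation in Appendix C.1.

## 4 Rates

Throughout this section the $\varphi_j$ are polynomials of maximal degree $p$, so that a solution is determined by $u$. Let $\Omega$ be bounded, open and convex, and let $K\subset\Omega$ be compact and convex with nonempty interior. Fix an integer $s\ge6p$ and a number $\Lambda>0$. Let $\mathcal U$ be the set of smooth solutions on $\Omega$ with

$$\sup_\Omega|\partial_x^ku|\le\Lambda\qquad(0\le k\le s).$$

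Constants depend only on $\theta,n,s,\Lambda,K,\Omega$.

**Theorem 2 (Accuracy on a width budget).** *For every $u\in\mathcal U$ and $W\ge2$, there is a network $\tilde u$ of width $W$ with*

$$\|u-\tilde u\|_{C(K)}\le CW^{-s/p}.$$

*For (NLS), where $p=2$, and for every $W\ge 2$, some $u\in\mathcal U$ has distance at least $cW^{-s/2}(\log W)^{-(s+1)/2}$ in $C(K)$ from every network of width $W$.*

Now suppose that we observe $y_i=u(\boldsymbol X_i)+\xi_i$ for $1\le i\le m$. The points $\boldsymbol X_i$ are uniform on $K$, the $\xi_i$ are standard Gaussian vectors in $\mathbb C^n\cong\mathbb R^{2n}$, and all are independent.

**Theorem 3 (Accuracy on a data budget).** *For $m\ge2$, least squares over a suitable finite set of networks gives an exact solution $\hat u$ with*

$$\sup_{u\in\mathcal U}\mathbb E\|\hat u-u\|_{L^2(K)}^2\le C\Big(\frac{\log m}{m}\Big)^{2s/(2s+p)}.$$

*For (NLS), the left side is at least $c\,m^{-s/(s+1)}(\log m)^{-1/(s+1)}$ for every estimator, exact or not.*

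Both theorems are proved in Appendix C.

**Discussion.** For (NLS), elements of $\mathcal U$ have $s$ derivatives in $x$ and $s/2$ in $t$. The classical regression rate for that smoothness alone is $m^{-2s/(2s+3)}$. The exact model class attains $m^{-2s/(2s+2)}$ up to a logarithm, which is the rate for a function of $t$ alone.

**Limitations.** The equations are integrable envelope models with one direction of propagation. We make no claim about the full nonlinear Maxwell system, non-integrable equations, or non-convex domains. The rates are interior estimates. They require $s\ge6p$ and are not proved for (MB). We do not analyze gradient training or the conditioning of $\Gamma$, and the estimator in Theorem 3 is not claimed to be efficient.

## 5 Conclusions

Linearity is not necessary for a model class to be both exact and universal. For the systems (LAX), replacing the output sum of a shallow network by one linear solve gives exact solutions that approximate every smooth solution on a convex domain. For sufficiently regular solutions of (NLS), we have also determined the required width and sample size up to logarithms.

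## References

[1] D. DeGenaro, X. Li, O. Amo, M. Pokojovy, S. A. Bargal, M. Lange-Hegermann, B. Raiţă. Fast reconstruction of exact Maxwell dynamics from sparse data. arXiv:2605.20514.

[2] M. Härkönen, M. Lange-Hegermann, B. Raiţă. Gaussian process priors for systems of linear partial differential equations with constant coefficients. *ICML*, 2023.

[3] M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.

[4] V. Zakharov, A. Shabat. Exact theory of two-dimensional self-focusing and one-dimensional self-modulation of waves in nonlinear media. *Sov. Phys. JETP* 34, 1972.

[5] S. Manakov. On the theory of two-dimensional stationary self-focusing of electromagnetic waves. *Sov. Phys. JETP* 38, 1974.

[6] M. Ablowitz, D. Kaup, A. Newell. Coherent pulse propagation, a dispersive, irreversible phenomenon. *J. Math. Phys.* 15, 1974.

[7] R. Freire, C. Muñoz, N. Valenzuela. Error bounds for physics informed neural networks in generalized KdV equations placed on unbounded domains. arXiv:2601.00779.

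[8] B. Malgrange. Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Ann. Inst. Fourier* 6, 1956.

[9] T. Kalmes. An approximation theorem of Runge type for kernels of certain non-elliptic partial differential operators. arXiv:1804.08099.

[10] A. Enciso, D. Peralta-Salas. Approximation theorems for the Schrödinger equation and quantum vortex reconnection. *Comm. Math. Phys.* 387, 2021.

[11] S. Donaldson. The approximation of instantons. *Geom. Funct. Anal.* 3, 1993.

[12] A. Gournay. A Runge approximation theorem for pseudo-holomorphic maps. arXiv:1006.2005.

[13] V. Marchenko. The Cauchy problem for the KdV equation with non-decreasing initial data. In *What Is Integrability?*, Springer, 1991.

[14] F. Gesztesy, W. Karwowski, Z. Zhao. Limits of soliton solutions. *Duke Math. J.* 68, 1992.

[15] G. Segal, G. Wilson. Loop groups and equations of KdV type. *Publ. Math. IHÉS* 61, 1985.

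[16] R. Jenkins, A. Tovbis. Approximation of the thermodynamic limit of finite-gap solutions to the focusing NLS hierarchy by multisoliton solutions. Preprint, 2024.

[17] D. Agafontsev, A. Gelash, S. Randoux, P. Suret. Multisoliton interactions approximating the dynamics of breather solutions. arXiv:2308.12361.

[18] R. Buckingham, R. Jenkins, P. Miller. Suleimanov–Talanov self-focusing and the hierarchy of the focusing nonlinear Schrödinger equation. arXiv:2507.01393.

[19] C.-L. Terng, K. Uhlenbeck. Bäcklund transformations and loop group actions. *Comm. Pure Appl. Math.* 53, 2000.

[20] G. Nenciu. Linear adiabatic theory. Exponential estimates. *Comm. Math. Phys.* 152, 1993.

[21] A. Fokas, A. Its. The nonlinear Schrödinger equation on the interval. *J. Phys. A* 37, 2004.

[22] D. Bilman, P. Miller. A robust inverse scattering transform for the focusing nonlinear Schrödinger equation. *Comm. Pure Appl. Math.* 72, 2019.

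[23] R. Beals, R. Coifman. The D-bar approach to inverse scattering and nonlinear evolutions. *Physica D* 18, 1986.

[24] K. McLaughlin, P. Miller. The $\bar\partial$ steepest descent method and the asymptotic behavior of polynomials orthogonal on the unit circle with fixed and exponentially varying nonanalytic weights. *IMRP*, 2006.

[25] B. Helffer, J. Sjöstrand. Équation de Schrödinger avec champ magnétique et équation de Harper. *Lecture Notes in Phys.* 345, 1989.

[26] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133, 1968.

[27] V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99, 1999.

[28] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[29] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Detailed Description of the Model

Write $X^{\rm d}$ and $X^{\rm o}$ for the block-diagonal and off-diagonal parts of a matrix. Put $X^\dagger(\lambda)=X(\bar\lambda)^*$. This operation commutes with $\bar\partial$. The differential $d$ acts in $\boldsymbol x$ only, and $U=\sum_jU_j\,dx_j$.

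### A.1 The equations

A solution of (LAX) has $U^\dagger=-U$ and zero curvature:

$$\partial_jU_k-\partial_kU_j-[U_j,U_k]=0. \tag{1}$$

To see (1), write $U_j=i\varphi_j\Pi^a+U_j'$ at $a$. Then $\partial_j\Pi^a=[U'_j,\Pi^a]$, so $U$ and $U'$ have the same curvature. The curvature is therefore a rational function without poles that vanishes at infinity.

The following lemma gives the converse in our examples.

**Lemma 4.** *Let $L=i\alpha\mu\rho+\sum_{k\ge0}L_k\mu^{-k}$, where $\alpha\ne0$ is real, $\rho$ is a smooth rank-one orthogonal projection, and the $L_k$ are smooth and skew-Hermitian. Let $\partial,\partial'$ be coordinate derivatives. There is a unique formal series $\Pi=\rho+O(1/\mu)$ with $\Pi^2=\Pi$ and $\partial\Pi=[L,\Pi]$. Its coefficients are Hermitian. If $L'$ is a formal Laurent series and $\partial'-L'$ commutes with $\partial-L$, then $\partial'\Pi=[L',\Pi]$.*

*Proof.* If $\partial X=[L,X]$, then the leading coefficient $X_0$ of $X$ commutes with $\rho$. If also $X_0=\rho X_0+X_0\rho$, then $X_0=0$, so $X=0$.

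The difference $X=\Pi-\Pi'$ of two candidates satisfies $X=\Pi X+X\Pi'$. This gives uniqueness, and hence $\Pi^\dagger=\Pi$. The series $X=\partial'\Pi-[L',\Pi]$ satisfies $\partial X=[L,X]$ and $X=\Pi X+X\Pi$, so it vanishes too.

By uniqueness, it suffices to prove existence locally. A unitary gauge transformation reduces to $\rho=P$. Since $[P,\cdot]$ is invertible on off-diagonal matrices, successive gauge transformations $I+X_k\mu^{-k}$ make $L$ block diagonal. Transforming $P$ back gives $\Pi$. ∎

For $L=i\lambda P+Q$ and $\partial=\partial_x$, the recursion $i[P,\Pi_{k+1}]=\partial_x\Pi_k-[Q,\Pi_k]$ determines $\Pi_{k+1}^{\rm o}$. The relation $\Pi^2=\Pi$ determines $\Pi^{\rm d}_{k+1}$. Hence

$$\Pi_k\text{ is a polynomial in the $x$-derivatives of }u,\bar u\text{ of order at most }k-1. \tag{2}$$

One finds $\Pi_1=-iQ$, $(\Pi_2)_{21}=u_x$ and $(\Pi_3)_{21}=i(u_{xx}+2|u|^2u)$.

For $\varphi_j=\sum_kc_{jk}\lambda^k$, equation (1) for the pair $(1,j)$ reads $\partial_ju=\sum_kc_{jk}(\Pi_{k+1})_{21}$. These are the flows of the hierarchy, and by Lemma 4 they imply (LAX).

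For $U_2=\sum_ai\alpha_a\rho_a/(\lambda-a)$, equation (1) is (MB). To obtain (LAX) from it, apply Lemma 4 to $(\partial_x,U_1)$ at infinity and to $(\partial_t,U_2)$ at each finite $a$.

### A.2 The networks

**Lemma 5.** *Let $z_1,\dots,z_W$ be distinct points, all in the upper or all in the lower half-plane, and let $v_k\in\mathbb C^{n+1}\setminus\{0\}$. There is a unique matrix*

$$g(\lambda)=I+\sum_k\frac{c_kv_k^*}{\lambda-\bar z_k},\qquad c_k\in\mathbb C^{n+1},$$

*with $g(z_k)v_k=0$ for all $k$. It satisfies $gg^\dagger=I$.*

*Proof.* Put $\Gamma_{jk}=iv_j^*v_k/(z_k-\bar z_j)$. For the upper half-plane, $\Gamma$ is the Gram matrix of the independent functions $e^{iz_k\tau}v_k$ in $L^2(0,\infty)$. For the lower half-plane, $-\Gamma$ is their Gram matrix in $L^2(-\infty,0)$. The conditions thus have the unique solution $c_k=-i\sum_jv_j(\Gamma^{-1})_{jk}$.

The residue of $gg^\dagger$ at $z_k$ is $g(z_k)v_kc_k^*=0$. By symmetry, there is no pole at $\bar z_k$ either. Liouville's theorem gives $gg^\dagger=I$. ∎

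For a network, let $g(\boldsymbol x,\lambda)$ be this matrix for $v_k(\boldsymbol x)=(1,h_k(\boldsymbol x))$. We abbreviate $g_0=g(0,\cdot)$.

**Lemma 6.** *The matrix $\tilde\Phi=g\,e^{i\theta P}g_0^{-1}$ is holomorphic and invertible off $\mathcal P$. The expansions of $gPg^{-1}$ at the points of $\mathcal P$ solve (LAX), with connection $\tilde U=d\tilde\Phi\,\tilde\Phi^{-1}$ and with $u$ given by (SOL). For (MB), the atomic states are $\rho_a=g(\boldsymbol x,a)Pg(\boldsymbol x,a)^*$.*

*Proof.* The vector $e^{i\theta(\boldsymbol x,z_k)P}v_k(0)$ is a nonzero multiple of $v_k(\boldsymbol x)$. Hence $g(\boldsymbol x,z_k)v_k(\boldsymbol x)=0$ removes the pole of $g\,e^{i\theta P}g_0^\dagger$ at $z_k$. Likewise, the adjoint of $g_0(z_k)v_k(0)=0$ removes the pole at $\bar z_k$. The inverse of $\tilde\Phi$ is $\tilde\Phi^\dagger$.

Therefore $\tilde U=i\,d\theta\,gPg^{-1}+dg\,g^{-1}$ is rational with poles only in $\mathcal P$. Its second term is regular on $\mathbb R$ and vanishes at infinity. Moreover, $d(gPg^{-1})=[\tilde U,gPg^{-1}]$. This proves (LAX).

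Finally, $u=i(\Pi_1^\infty)_{21}=i\sum_k(c_kv_k^*)_{21}$, which is (SOL). ∎

**Lemma 7.** *For a dense set of vector polynomials $Y=\lambda^We+(\text{lower terms})$, there is a network of width $W$ with $g_0Pg_0^{-1}=YY^\dagger/(Y^\dagger Y)$.*

*Proof.* Assume that $Y$ has no zeros and that $Y^\dagger Y$ has simple zeros. Both properties hold outside the zero set of a nonzero real polynomial in the coefficients. For the first, use the resultant of two components. For the second, use the discriminant, which is nonzero at $Y=e\prod_{k=1}^W(\lambda-ik)$.

Since $Y^\dagger Y\ge0$ on $\mathbb R$, its zeros are not real. Let $z_k$ be those in the upper half-plane, and put $\Delta=\prod_k(\lambda-\bar z_k)$ and $y_k=Y(\bar z_k)$. Lemma 5 for the data $(\bar z_k,y_k)$ gives

$$f=I+\sum_k\frac{c_ky_k^*}{\lambda-z_k},\qquad f(\bar z_k)y_k=0.$$

The vector $fY/\Delta$ has no pole at $\bar z_k$. It has none at $z_k$, since $y_k^*Y(z_k)=(Y^\dagger Y)(z_k)=0$. So it equals $e$, and $g_0:=f^\dagger=f^{-1}$ satisfies $g_0e=Y/\Delta$.

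This column has a pole at every $\bar z_k$, so $c_k^*e\neq0$. Thus $c_k$ is a multiple of some $(1,w_k)$. The residue of $g_0f=I$ at $z_k$ gives $g_0(z_k)c_k=0$. By uniqueness in Lemma 5, $g_0$ belongs to the network with parameters $(z_k,w_k)$. Finally, $g_0Pg_0^\dagger=YY^\dagger/(\Delta\Delta^\dagger)$ and $\Delta\Delta^\dagger=Y^\dagger Y$. ∎

## B Proof of the Universal Approximation Theorem

The network class is invariant under translations, so we assume $0\in K$. Fix a compact convex set $K'\subset\Omega$ whose interior contains $K$.

By (1), there is a unique $\Phi$ on $\Omega$ with $d\Phi=U\Phi$ and $\Phi(0,\lambda)=I$. It is holomorphic off $\mathcal P$, and $\Phi^\dagger\Phi=I$. The following proposition supplies our substitute for scattering data.

**Proposition 8.** *Let $a\in\mathcal P$ and $r\ge p$. Put*

$$\epsilon=|\mu|^{p-r-1},\qquad \epsilon'=|\mu|^{p-1}\epsilon,\qquad S_r=\sum_{k\le r}\Pi_k^a\mu^{-k}.$$

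*For some $R_1$, there is a smooth bounded matrix $M$ on $K'\times\{|\mu|\ge R_1\}$ with the following properties, where $M_0=M(0,\cdot)$.*

1. *$M=\Phi M_0e^{-i\theta P}$ and $M^\dagger M=I$. If $a=\infty$, then $M=I+O(1/|\lambda|)$.*
2. *$\bar\partial_\mu M=O(\epsilon')$.*
3. *$MPM^{-1}=S_r+O(\epsilon)$ and $(M^{-1}\bar\partial_\mu M)^{\rm d}=O(\epsilon\epsilon')$.*

*If $\mathcal P=\{\infty\}$, then $R_1$ and the constants depend on the solution only through bounds on $K'$ for the $\Pi_k$ with $k\le r+p$.*

We also need a standard fact about the Cauchy transform $\mathcal CV(\lambda)=\frac1\pi\int_{\mathbb C} V(\zeta)(\lambda-\zeta)^{-1}$. Integrals over $\mathbb C$ use area measure. Put $\|V\|=\|V\|_{L^1}+\|V\|_{L^\infty}$.

**Lemma 9.** *If $\|V\|\le1/4$, there is a unique bounded $E$ that tends to $I$ at infinity and solves $\bar\partial E=EV$ off a finite set. It solves $E=I+\mathcal C(EV)$, and $\|E-I\|_{L^\infty}\le4\|V\|$. If $V^\dagger=-V$, then $EE^\dagger=I$. If $\|\lambda V\|<\infty$, then $\lambda(E-I)\to\frac1\pi\int EV$ at infinity.*

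*Proof.* If $\|f\|<\infty$, then $\mathcal Cf$ is continuous, is bounded by $2\|f\|$, vanishes at infinity, and satisfies $\bar\partial\mathcal Cf=f$. By removable singularities and Liouville's theorem, the differential problem is equivalent to the integral equation. The latter is solved by a Neumann series, which gives the bound. If $V^\dagger=-V$, then $\bar\partial(EE^\dagger)=0$. Finally, $\lambda(E-I)-\frac1\pi\int EV=\mathcal C(\lambda EV)$. ∎

*Proof of Theorem 1 assuming Proposition 8.* Take $r=p(\ell+4)+4$ at every pole. A condition such as $|\mu|\ge R$ now describes the union of the corresponding discs around all points of $\mathcal P$. These discs are disjoint for large $R$. The operator $\bar\partial$ refers to $\lambda$. Constants are independent of $R$ and of the parameter $\delta$ below.

Put $A=(\bar\partial M)M^{-1}$. Property 1 gives $A=\Phi A(0,\cdot)\Phi^{-1}$ and $A^\dagger=-A$. Thus $dA=[U,A]$, and each $\boldsymbol x$-derivative costs at most a factor $|\mu|^p$. Changing from $\bar\partial_\mu$ to $\bar\partial$ costs at most $|\mu|^2$. Hence

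$$|\partial_{\boldsymbol x}^\beta A|\le C|\mu|^{-4}\qquad(|\beta|\le\ell+2). \tag{3}$$

*Step 1. We make $M_0$ holomorphic near the poles.*

Let $\chi$ be smooth, with $\chi^\dagger=\chi$, $\chi=0$ for $|\mu|\le1$, and $\chi=1$ for $|\mu|\ge2$. Put $\chi_R=\chi(\mu/R)$ near each pole and extend it by zero. For large $R$, Lemma 9 gives $H$ with

$$\bar\partial H=-H\chi_RA(0,\cdot),\qquad H(\infty)=I,\qquad HH^\dagger=I.$$

It is smooth off $\mathcal P$ by elliptic regularity.

The matrix $G=HM_0$ is holomorphic for $|\mu|>2R$. It is uniformly bounded, so it extends holomorphically to the poles. Moreover, $G^\dagger G=I$ and $G=I$ at $\lambda=\infty$. Put $y=Ge$, so that $y^\dagger y=1$ and $GPG^{-1}=yy^\dagger$.

*Step 2. We choose the network.*

Let $\delta>0$ be small. By Runge's theorem, $y$ is a uniform limit on $\{|\mu|\ge3R\}$ of rational vectors with no poles there. After adding small constants, we may assume that they equal $e$ at infinity. Write such a vector as $Y/q$, with $q$ monic of degree $W\ge1$ and without zeros in these discs.

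Perturb $Y$ slightly so that Lemma 7 applies. We obtain a network for which $\tilde\Pi=g_0Pg_0^{-1}$ satisfies

$$|\tilde\Pi-yy^\dagger|\le\delta\qquad(|\mu|\ge3R). \tag{4}$$

On this set, define

$$T=\tilde\Pi\,yy^\dagger+(I-\tilde\Pi)(I-yy^\dagger).$$

Then $T$ is holomorphic, $T=I+O(\delta)$, and $T=I$ at $\lambda=\infty$. Also $\tilde\Pi T=Tyy^\dagger$, so $g_0^{-1}TG$ commutes with $P$.

*Step 3. We compare the network with the given solution.*

Fix an even smooth function $\kappa:\mathbb R\to[0,1]$ with $\kappa=0$ on $[0,4/3]$ and $\kappa=1$ on $[5/3,\infty)$. Put $T_R=I+\kappa(|\mu|/3R)(T-I)$, extended by $I$. With $\tilde\Phi$ from Lemma 6, define

$$E=\tilde\Phi\,T_RH\,\Phi^{-1}\qquad\text{on }K'\times(\mathbb C\setminus\mathcal P).$$

Since $\Phi$ and $\tilde\Phi$ are holomorphic, $\bar\partial E=EV$, where

$$V=-\chi_RA+V',\qquad V'=\Phi H^{-1}T_R^{-1}(\bar\partial T_R)H\Phi^{-1}.$$

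The term $V'$ is supported in $4R\le|\mu|\le5R$. There $|\Phi^{\pm1}|\le e^{CR^p}$ by Gronwall's inequality. Consequently,

$$\|\partial_{\boldsymbol x}^\beta V'\|\le C\delta e^{CR^p}\qquad(|\beta|\le\ell+2). \tag{5}$$

Close to a pole, $T_RH=TGM_0^{-1}$. Property 1 and Step 2 then give

$$E=g\,e^{i\theta P}(g_0^{-1}TG)\,e^{-i\theta P}M^{-1}=g\,(g_0^{-1}TG)\,M^{-1}. \tag{6}$$

The exponential factors have cancelled. Thus $E$ is bounded near each pole and tends to $I$ at infinity. Whenever $\|V\|\le1/4$, it is the solution in Lemma 9.

*Step 4. Conclusion.*

Choose first $R$ large and then $\delta$ small. By (3) and (5), the map $\boldsymbol x\mapsto V$ becomes arbitrarily small in $C^{\ell+1}(K';L^1\cap L^\infty)$. Differentiating $E=I+\mathcal C(EV)$ shows that $E-I$ is arbitrarily small in $C^{\ell+1}(K')$, uniformly in $\lambda$.

Since $T_RH$ does not depend on $\boldsymbol x$,

$$\tilde U=dE\,E^{-1}+EUE^{-1}.$$

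So $\tilde U-U$ is arbitrarily small in $C^\ell(K)$, uniformly for $\lambda$ on a fixed circle that avoids $\mathcal P$. It lies in the finite-dimensional space of rational functions with poles in $\mathcal P$ of order at most $p$. Its coefficients are therefore arbitrarily small in $C^\ell(K)$. ∎

It remains to construct $M$. This is where convexity is essential to the argument.

*Proof of Proposition 8.* We drop the superscript $a$.

*Step 1. Approximate block diagonalization.*

Since $\Omega$ is contractible, there is a smooth unitary $N_0$ with $N_0PN_0^*=\Pi_0$. At infinity we take $N_0=I$. Put

$$Z=S_rN_0P+(I-S_r)N_0(I-P),\qquad N_r=Z(Z^\dagger Z)^{-1/2}.$$

Here $Z=N_0+O(1/|\mu|)$, and the root is the binomial series around $I$. Thus $N_r$ is holomorphic for large $\mu$, including $\mu=\infty$, and $N_r^\dagger N_r=I$. Define

$$B=N_r^{-1}UN_r-N_r^{-1}dN_r-i\,d\theta\,P.$$

Then $B^\dagger=-B$.

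Replacing $S_r$ by $\Pi$ in these formulas gives formal series $\hat N$ and $\hat B$, with $\Pi=\hat NP\hat N^{-1}$. By (LAX), $\hat B$ is block diagonal. By the definition of $U$, it is $O(1)$, and it is $O(1/\lambda)$ if $a=\infty$. Now $N_r$ and $\hat N$ agree through order $\mu^{-r}$, and $U$ has a pole of order at most $p$. Hence

$$B=O(1),\qquad B^{\rm o}=O(\epsilon),\qquad N_rPN_r^{-1}=S_r+O(|\mu|^{-r-1}), \tag{7}$$

and $B=O(1/|\lambda|)$ if $a=\infty$.

By the maximum principle, the constants are controlled by bounds on one large circle. For $\mathcal P=\{\infty\}$, these bounds involve only $\Pi_k$ and $d\Pi_k$ with $k\le r$. By (LAX), they are controlled by the $\Pi_k$ with $k\le r+p$. The remaining steps use no further information on the solution.

The matrix $M=N_rF$ satisfies $M=\Phi M_0e^{-i\theta P}$ exactly when

$$dF=i\,d\theta\,[P,F]+BF. \tag{8}$$

By (1), this system is solvable on $K'$ with any value prescribed at any one point. Its columns decouple.

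Let $D(\boldsymbol x,\mu)$ be obtained by solving $dD=B^{\rm d}D$ along the segment from $0$ to $\boldsymbol x$, starting from $I$. Then $D$ is block diagonal and bounded, and $D^\dagger D=I$. If $a=\infty$, then $D=I+O(1/|\lambda|)$.

*Step 2. Holomorphic solutions on small discs.*

Cover $\{|\mu|\ge R_1\}$ by discs with centers $\mu_\nu$ and radii $c|\mu_\nu|^{1-p}$. Using a square grid on each dyadic annulus, choose them with a subordinate partition of unity $\psi_\nu$ satisfying $\sum_\nu|\nabla\psi_\nu|\le C|\mu|^{p-1}$. For small $c$, we have $|\theta(\boldsymbol x,\mu)-\theta(\boldsymbol x,\mu_\nu)|\le1$ on the $\nu$th disc, for all $\boldsymbol x\in K'$.

Let $\boldsymbol y^+$ and $\boldsymbol y^-$ maximize and minimize $\operatorname{Im}\theta(\cdot,\mu_\nu)$ on $K'$. Let $F_\nu$ solve (8) with

$$F_\nu(\boldsymbol y^+)P=P,\qquad F_\nu(\boldsymbol y^-)(I-P)=I-P.$$

It is holomorphic on the disc. Its first column satisfies

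$$dF_{11}=B_{11}F_{11}+B_{12}F_{21},\qquad dF_{21}=-i\,d\theta\,F_{21}+B_{21}F_{11}+B_{22}F_{21}.$$

Any $\boldsymbol x\in K'$ is joined to $\boldsymbol y^+$ by a segment in $K'$. Along this segment, starting at $\boldsymbol y^+$, the function $\operatorname{Im}\theta(\cdot,\mu)$ is affine and increases by at most $2$. The forward propagator of $-i\,d\theta$ therefore has modulus at most $\exp(2)$.

Duhamel's formula and Gronwall's inequality first bound the column. Applied again to the second equation, they give $F_{21}=O(\epsilon)$. The same argument from $\boldsymbol y^-$ treats the other columns. Thus, on $K'$,

$$F_\nu^{\rm o}=O(\epsilon),\qquad dF_\nu^{\rm d}=B^{\rm d}F_\nu^{\rm d}+O(\epsilon^2).$$

Integrate the last equation from $\boldsymbol y^\pm$ to $0$. Transport by the bounded form $B^{\rm d}$ has bounded inverse, so $F^{\rm d}_\nu(0)$ has bounded inverse once $R_1$ is large. Multiply $F_\nu$ on the right by this inverse. This preserves (8) and holomorphy. Integrating from $0$ now gives

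$$F_\nu=D+O(\epsilon),\qquad F_\nu^{\rm d}(0)=I.$$

*Step 3. Patching and symmetry.*

The matrix $\tilde F=\sum_\nu\psi_\nu F_\nu$ solves (8), and $\tilde F=D+O(\epsilon)$. Since $\sum_\nu\bar\partial_\mu\psi_\nu=0$,

$$\bar\partial_\mu\tilde F=\sum_\nu(\bar\partial_\mu\psi_\nu)(F_\nu-D)=O(\epsilon').$$

The matrix $\Sigma=\tilde F^\dagger\tilde F=I+O(\epsilon)$ satisfies $d\Sigma=i\,d\theta\,[P,\Sigma]$. So does the power series $\Sigma^{-1/2}$. Hence $F=\tilde F\,\Sigma^{-1/2}$ solves (8), and

$$F^\dagger F=I,\qquad F=D+O(\epsilon),\qquad \bar\partial_\mu F=O(\epsilon').$$

Put $M=N_rF$. Together with (7), this proves properties 1 and 2 and the first half of property 3.

By property 1, $M^{-1}\bar\partial_\mu M=e^{i\theta P}(M_0^{-1}\bar\partial_\mu M_0)e^{-i\theta P}$. Its block-diagonal part is therefore independent of $\boldsymbol x$.

At $\boldsymbol x=0$ we have $\tilde F=I+X$, where $X$ is off-diagonal, $X=O(\epsilon)$ and $\bar\partial_\mu X=O(\epsilon')$. There $F$ equals $I+\frac12(X-X^\dagger)$ plus a power series in $X,X^\dagger$ of order at least two. Thus

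$$M^{-1}\bar\partial_\mu M=F^{-1}\bar\partial_\mu F=\tfrac12\bar\partial_\mu(X-X^\dagger)+O(\epsilon\epsilon').$$

The first term on the right is off-diagonal, which completes the proof. ∎

## C Proofs of the Rates

### C.1 The upper bound in Theorem 2

Here $\mathcal P=\{\infty\}$. Apply Proposition 8 with $r=s+1-p$. By (2), its constants are uniform over $\mathcal U$, and

$$\epsilon=|\lambda|^{2p-2-s},\qquad \epsilon'=|\lambda|^{3p-3-s}.$$

We repeat Steps 1–3 of the proof of Theorem 1, without $\boldsymbol x$-derivatives. We may assume that $W$ is large, since the zero network handles bounded $W$.

*Step 1. Choice of the cutoff and the network.*

Write $\mu=\xi+i\eta$. For $|\eta|\le1/10$, let $\chi=\sum_{k\le s+1}\kappa^{(k)}(\xi)(i\eta)^k/k!$. For $|\eta|\ge1/5$, let $\chi=\kappa(|\mu|)$. Interpolate with a real even cutoff in $\eta$. This $\chi$ is admissible, and

$$|\bar\partial\chi_R|\le CR^{-s-2}|\operatorname{Im}\lambda|^{s+1}. \tag{9}$$

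The vector $y$ is bounded and holomorphic for $|\lambda|>2R$. Its Taylor polynomial of degree $W$ in $1/\lambda$ has the form $Y/\lambda^W$. It therefore gives a network of width $W$ satisfying (4) with $\delta=C(2/3)^W$.

Take $R=cW^{1/p}$ with $c$ small. Then (5) gives $\|V'\|\le Ce^{-W/5}$. Since $A=O(\epsilon')$, we obtain $\|V\|\le CR^{3p-1-s}$.

*Step 2. Reduction to a linear term.*

Put $\Pi'=MPM^{-1}$, so that $\Pi'=P+\Pi_1/\lambda+O(|\lambda|^{-2})$. By (6), $gPg^{-1}=E\Pi'E^{-1}$. Comparing coefficients of $1/\lambda$ and using Lemma 9 gives $\tilde u-u=\frac i\pi(\int EV)_{21}$. Therefore

$$|\tilde u-u|\le C\Big|\int\chi_RA\Big|+C\|V'\|+C\|V\|^2. \tag{10}$$

The last two terms are $O(R^{-s})$, because $s\ge6p$. Bounding the first integral by absolute values would lose powers of $R$, so we use a cancellation.

Let $\Theta=\Pi'-S_s$. Then $\Theta=O(\epsilon)$ and $\bar\partial\Theta=\bar\partial\Pi'=[A,\Pi']=O(\epsilon')$. For any matrix $X$ we have $[[X,P],P]=X^{\rm o}$. Apply this to $X=M^{-1}\bar\partial M$, conjugate by $M$, and use property 3. The result is

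$$A=[\bar\partial\Pi',\Pi']+O(\epsilon\epsilon')=\bar\partial[\Theta,S_s]+O(\epsilon\epsilon').$$

Since $\Theta=O(|\lambda|^{-2})$, integration by parts leaves no boundary term. Hence

$$\Big|\int\chi_RA\Big|\le C\int_{R\le|\lambda|\le2R}|\bar\partial\chi_R|\,|\Theta|+CR^{5p-3-2s}. \tag{11}$$

*Step 3. For $\boldsymbol x\in K$ and large $|\lambda|$, we have $|\Theta|\le C|\operatorname{Im}\lambda|^{-s-1}$.*

This is trivial for $|\operatorname{Im}\lambda|\le1$. Otherwise, use the matrix $N_s$ from the proof of Proposition 8, in the $x$-direction only. Since $U_1$ has a simple pole, the argument for (7) shows that

$$b=N_s^{-1}U_1N_s-N_s^{-1}\partial_xN_s-i\lambda P$$

satisfies $b=O(1/|\lambda|)$ and $b^{\rm o}=O(|\lambda|^{-s})$. The constants involve $\Pi_k$ and $\partial_x\Pi_k$ for $k\le s$, so by (2) they are uniform over $\mathcal U$.

The matrix $F=N_s^{-1}M$ and its inverse are bounded on $K'$, and

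$$\partial_xF_{21}=(-i\lambda+b_{22})F_{21}+O(|\lambda|^{-s}).$$

Let $d_0=\operatorname{dist}(K,\partial K')$. Integrate toward $\boldsymbol x$ over an $x$-interval of length $d_0$, in the direction in which $e^{-i\lambda x}$ decays. This gives

$$|F_{21}|\le Ce^{-d_0|\operatorname{Im}\lambda|/2}+C|\lambda|^{-s}|\operatorname{Im}\lambda|^{-1}\le C|\operatorname{Im}\lambda|^{-s-1}.$$

The opposite direction gives the same bound for $F_{12}$. The claim follows from

$$\Theta=N_s[F,P]F^{-1}N_s^{-1}+O(|\lambda|^{-s-1}).$$

*Step 4. Conclusion.*

By (9) and Step 3, the integrand on the right of (11) is $O(R^{-s-2})$. The annulus has area $O(R^2)$. So (10) gives $|\tilde u-u|\le CR^{-s}\le CW^{-s/p}$ on $K$. ∎

### C.2 The lower bound in Theorem 2

We use the following form of Warren's bound [26; 28, Theorem 6.2.1]. Any $J$ real polynomials of degree at most $D$ in $\nu\ge2$ variables have at most $(50DJ)^\nu$ sign patterns in $\{-,0,+\}^J$.

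**Lemma 10.** *There is a constant $C_0$ with the following property for $W\ge2$ and $0<\delta<1/2$. Suppose that $u_1,\dots,u_L\in\mathcal U$ are $C_0\delta$-separated in $C(K)$, and that each is within $\delta$ of a network of width $W$. Then $\log L\le CW\log(W/\delta)$.*

*Proof.* Choose a cubic lattice of mesh $c\delta$ whose points in $K$ are $\delta$-dense in $K$. At these points,

$$h_k=w_k'\prod_j\zeta_{kj}^{l_j},\qquad \zeta_{kj}=e^{-ic\delta\varphi_j(z_k)},$$

with integers $0\le l_j\le C/\delta$. Here $w_k'$ is the value of $h_k$ at a fixed lattice point. Treat the real and imaginary parts of $z_k,w_k',\zeta_{kj}$ as $O(W)$ independent variables.

After multiplication by $\prod_{j,k}|z_k-\bar z_j|^2$, the matrix $\Gamma$ has polynomial entries. For every network its determinant is positive. By Cramer's rule, comparing a real coordinate of the output with a constant amounts to taking the sign of a polynomial of degree at most $CW(W^2+1/\delta)$.

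Make these comparisons at all lattice points in $K$, with all multiples of $\delta$ in $[-\Lambda-2,\Lambda+2]$. There are $O(\delta^{-d-1})$ polynomials, and hence at most $\exp(CW\log(W/\delta))$ patterns.

If the networks for $u_i$ and $u_j$ have the same pattern, then $|u_i-u_j|\le C\delta$ on the lattice points in $K$. The equations and (2) make $\mathcal U$ uniformly Lipschitz on $K$. Thus $\|u_i-u_j\|_{C(K)}<C_0\delta$ for a suitable $C_0$, and so $i=j$. ∎

**Lemma 11.** *Consider (NLS). For a small fixed $c_0>0$ and every large integer $J$, put $\gamma=c_0J^{-s/2}(\log J)^{-1/2}$. Then $\mathcal U$ contains at least $\frac12e^{J/8}$ elements whose pairwise $L^2(K)$-distances lie between $c\gamma$ and $C\gamma$.*

*Proof.* We may take $n=1$, since a scalar solution times a fixed unit vector is a vector solution. Choose $\omega>0$ so that $K$ contains an axis-parallel rectangle of duration $2\pi/\omega$. For signs $\sigma_k=\pm1$, consider the linear solution

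$$v_\sigma=\gamma J^{-1/2}\sum_{J<k\le2J}\sigma_ke^{-i(\sqrt{\omega k}\,x+\omega kt)}.$$

Apply Hoeffding's inequality on a grid of mesh $J^{-2}$, and the trivial gradient bound between grid points. At least half of the sign vectors then satisfy

$$\sup_\Omega|\partial_x^lv_\sigma|\le C\gamma J^{l/2}\sqrt{\log J}\le Cc_0\qquad(0\le l\le s).$$

Next consider the Banach algebra of sums $\sum_{\xi\in\mathbb R}a_\xi e^{-i\xi x}$ with norm $\sum|a_\xi|e^{|\xi|/\sqrt J}$. Conjugation and the free Schrödinger group act on it isometrically. The norm of $v_\sigma$ is $O(\gamma\sqrt J)$, which tends to zero.

The contraction principle for Duhamel's formula gives a solution $u_\sigma$ of (NLS) on a time interval covering $\Omega$, at distance $O(\gamma^3J^{3/2})$ from $v_\sigma$ in this algebra. It is smooth, and

$$\sup_\Omega|\partial_x^l(u_\sigma-v_\sigma)|\le C\gamma^3J^{(3+l)/2}=o(\gamma J^{l/2})\qquad(0\le l\le s).$$

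For small $c_0$, the selected sign vectors thus give $u_\sigma\in\mathcal U$.

A Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of all sign vectors. We can therefore choose at least $\frac12e^{J/8}$ of the selected vectors at mutual distance at least $J/4$. Parseval's identity in $t$ gives the two distance bounds for the $v_\sigma$, and hence for the $u_\sigma$. ∎

*Proof of the lower bound.* The solutions in Lemma 11 are $c'\gamma$-separated in $C(K)$. Put $\delta=c'\gamma/C_0$. If all of them were within $\delta$ of networks of width $W$, Lemma 10 would give $J\le CW\log(WJ)$.

This fails for $J=\lceil C_1W\log W\rceil$ with $C_1$ large. For that choice, $\delta\ge cW^{-s/2}(\log W)^{-(s+1)/2}$. ∎

### C.3 Proof of Theorem 3

It suffices to treat large $m$. Put $W=\lceil(m/\log m)^{p/(2s+p)}\rceil$, and let $\delta=CW^{-s/p}$ be the bound in Theorem 2. Take a maximal $C_0\delta$-separated subset of $\mathcal U$ in $C(K)$, and replace each element by its approximating network. By Lemma 10, the resulting set $\mathcal N$ satisfies $\log|\mathcal N|\le CW\log W$. It is uniformly bounded on $K$ and approximates every element of $\mathcal U$ within $(C_0+1)\delta$.

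For $f\in\mathcal N$, let $\mathcal E(f)=\mathbb E|f(\boldsymbol X_1)-u(\boldsymbol X_1)|^2$. The variables

$$Z_i(f)=|y_i-f(\boldsymbol X_i)|^2-|y_i-u(\boldsymbol X_i)|^2$$

have mean $\mathcal E(f)$, and $\mathbb E|Z_i(f)|^k\le k!\,C^k\mathcal E(f)$ for $k\ge2$. Bernstein's inequality and a union bound give, with probability at least $1-2e^{-\tau}$,

$$\Big|\frac1m\sum_iZ_i(f)-\mathcal E(f)\Big|\le\frac12\mathcal E(f)+C\,\frac{\log|\mathcal N|+\tau}{m}\qquad\text{for all }f\in\mathcal N.$$

Let $\hat u$ be a least squares minimizer over $\mathcal N$. Integrating in $\tau$ yields

$$\mathbb E\,\mathcal E(\hat u)\le C\Big(W^{-2s/p}+\frac{W\log W}{m}\Big)\le C\Big(\frac{\log m}m\Big)^{2s/(2s+p)}.$$

For the lower bound, use Lemma 11 with $J=\lceil C_2(m/\log m)^{1/(s+1)}\rceil$. The Kullback–Leibler divergence between the data laws of any two of these solutions is at most $Cm\gamma^2$. For large $C_2$, this is at most $J/32$. There are at least $\frac12e^{J/8}$ solutions, so Fano's inequality [29, Chapter 2] shows that every estimator has worst-case squared error at least

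$$c\gamma^2\ge c\,m^{-s/(s+1)}(\log m)^{-1/(s+1)}.\qquad∎$$
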